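# On the Accuracy of Generalized Cross-Validation for the Lasso and Other Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized cross-validation (GCV) estimates the prediction error of a regularized regression from its residuals and its degrees of freedom. For nonlinear estimators and random designs, existing guarantees require strong convexity or sparsity, together with a number of predictors at most proportional to the sample size. We show that none of these conditions is needed when the predictors are Gaussian. For an arbitrary covariance matrix and any convex penalty with a unique fit, the relative error of GCV is of order $(n-\mathrm{df})^{-1/2}$ up to a logarithm, and this rate is optimal. For polyhedral penalties, GCV is consistent uniformly along the regularization path if the penalty has $\exp\{o(n^2)\}$ faces, and the exponent is sharp. For the Lasso, minimizing GCV attains the best excess risk among the fits that are not almost saturated, with leading constant arbitrarily close to one and a remainder of order $1/n$ up to logarithms. The noise level is unknown and the noise distribution is arbitrary.

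*Key words and phrases:* Generalized cross-validation, Lasso, oracle inequalities, degrees of freedom, random design.

## 1. Introduction

A regularized regression is specified by a convex penalty $J:\mathbb R^p\to[0,\infty)$ with $J(0)=0$ and a parameter $\lambda>0$. Given a response $y\in\mathbb R^n$ and an $n\times p$ matrix $X$, the estimate $\hat\beta_\lambda$ minimizes

$$\tfrac12\|y-X\beta\|^2+\lambda J(\beta).\tag{1.1}$$

The choice $J(\beta)=\|\beta\|_1$ gives the Lasso (Tibshirani, 1996). A classical way to choose $\lambda$ is to minimize

$$\mathrm{GCV}(\lambda)=\frac{\|y-X\hat\beta_\lambda\|^2/n}{(1-\mathrm{df}_\lambda/n)^2}\tag{1.2}$$

(Craven and Wahba, 1979; Golub, Heath and Wahba, 1979). Here $\mathrm{df}_\lambda$ is the divergence of the map $y\mapsto X\hat\beta_\lambda$. For the Lasso it is the number of nonzero coefficients (Zou, Hastie and Tibshirani, 2007; Tibshirani and Taylor, 2012). The criterion needs no refitting and no estimate of the noise level.

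Our subject is the accuracy of (1.2) for predicting new observations. Suppose that

$$y=X\beta_0+\varepsilon,$$

where the rows of $X$ are independent $N(0,\Sigma)$ vectors and $\varepsilon$ is independent of $X$. The excess risk and the prediction error are

$$L(\lambda)=(\hat\beta_\lambda-\beta_0)^T\Sigma(\hat\beta_\lambda-\beta_0),\qquad R(\lambda)=\sigma^2+L(\lambda),\qquad \sigma^2=\|\varepsilon\|^2/n .$$

Using the realized noise level $\sigma^2$ lets us avoid moment assumptions. Replacing it by the population variance would shift $R(\lambda)$ by the same amount for every $\lambda$.

For linear estimators, GCV is well understood. Li (1986) proved its optimality for ridge regression with a fixed design. With a random design, Leeb (2008) treated least squares submodels and Patil et al. (2021) treated the ridge path. For the Lasso with $p$ proportional to $n$, the risk estimate was studied by Bayati, Erdogdu and Montanari (2013). Miolane and Montanari (2021) proved its consistency uniformly over a fixed interval of $\lambda$ when $\Sigma=I$ and the signal lies in a sparsity ball. Celentano, Montanari and Wei (2023) extended the underlying theory to covariance matrices with bounded condition number. The closest general result is due to Bellec (2023), who obtained a relative error of order $n^{-1/2}$ at a deterministic $\lambda$. That result assumes that $p/n$ is bounded, and that either the objective is strongly convex or the penalty is $\ell_1$ and the signal is sufficiently sparse. Related work concerns information criteria with a fixed design (Flynn, Hurvich and Simonoff, 2013; Bellec and Zhang, 2021) and rates for $K$-fold cross-validation (Chetverikov, Liao and Chernozhukov, 2021).

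These results leave three questions unanswered. First, is GCV valid for convex penalties in general, or does it depend on curvature and sparsity? Second, does it remain valid when it is minimized over a continuous path? The degrees of freedom are discontinuous in $\lambda$, and a Lasso path can have exponentially many segments (Mairal and Yu, 2012), so the minimizer might find a short segment on which they are atypically small. Third, does the selected fit attain the best *excess* risk? An error of order $n^{-1/2}$ in $R$ says nothing about this when $L$ is smaller than $n^{-1/2}$, as it is in very sparse problems.

We answer the three questions for Gaussian predictors with any nonsingular covariance matrix. To our knowledge, these are the first out-of-sample guarantees for GCV with nonlinear estimators that need no curvature, sparsity, eigenvalue or proportionality condition.

Section 2 states the positive results. Section 3 exhibits a penalty for which GCV is accurate at each fixed $\lambda$ but fails as a selector. Section 4 discusses the limits of the analysis. The proofs are in the appendices.

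## 2. Theoretical Results

Throughout, $n\ge4$, $\Sigma$ is positive definite and $\beta_0$ is arbitrary. Unless stated otherwise, $\varepsilon$ is any fixed nonzero vector, so random noise is covered by conditioning. The letters $C$ and $c$ denote positive absolute constants whose values may change.

A penalty is *polyhedral* if it is the maximum of finitely many affine functions. Its *cells* are the sets on which the collection of maximizing functions is constant. They are relatively open polyhedra, one for each face of the graph of $J$. If a minimizer lies in the cell $F$, we take $\mathrm{df}_\lambda=\min(\dim F,n)$. This agrees with the divergence almost everywhere (see Appendix A) and defines GCV at the knots of the path as well. The cells of the Lasso penalty are the sign patterns.

We begin with a deterministic $\lambda$.

**Theorem 2.1.** *Suppose that either*

*(a) $J$ is polyhedral, or*

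*(b) $\varepsilon$ has a density and the minimizer of (1.1) is almost surely unique.*

*Let $\lambda>0$ and $u\ge\log(np)$. With probability at least $1-e^{-u}$, if $\mathrm{df}_\lambda<n$ then*

$$\left|\sqrt{\frac{\mathrm{GCV}(\lambda)}{R(\lambda)}}-1\right|\le C\left(\sqrt{\frac{u}{n-\mathrm{df}_\lambda}}+\frac{u}{n-\mathrm{df}_\lambda}\right).\tag{2.1}$$

Thus GCV is consistent as soon as the residual degrees of freedom dominate $\log(np)$. By a union bound, it is simultaneously consistent over $N$ candidate penalties when they dominate $\log(npN)$.

The uniqueness in (b) holds if $p\le n$ or if $J$ is strictly convex. It also holds for every norm. Indeed, the subspaces of a given dimension that have a translate supporting a convex body in more than one point form a null set (Schneider, 2014, Section 2.3), and this applies to the kernel of $X$.

The power of $n-\mathrm{df}_\lambda$ in (2.1) cannot be improved. For least squares with Gaussian noise and $n-p=o(n)$, the residual sum of squares is a multiple of a $\chi^2_{n-p}$ variable that is independent of $L$.

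Theorem 2.1 rests on the following lemma. For a given minimizer, write

$$k=\mathrm{df}_\lambda,\qquad m=n-k,\qquad a=\frac{\sqrt n\,\|y-X\hat\beta_\lambda\|}{\sqrt{R(\lambda)}},\qquad Q=\frac{nL(\lambda)}{R(\lambda)} .$$

Then $\mathrm{GCV}/R=(a/m)^2$.

**Lemma 2.2.** *Let $J$ be polyhedral, $\lambda>0$ and $u\ge\log(np)$. With probability at least $1-e^{-u}$, every minimizer satisfies*

$$|a-m|\le C\Big\{\sqrt{u\min(m,\;k+Q)}+u\Big\}.$$

The lemma comes from computing the joint density of the minimizer, its subgradient and its residual norm on each cell. After a change of variables, that density contains the Poisson factor $a^me^{-a}/m!$, which is small unless $m$ is close to $a$. The change of variables sends different cells to disjoint sets, so the number of cells does not enter. The alternative variance term $k+Q$ shows that GCV is much more accurate than $n^{-1/2}$ for small models that predict well.

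We turn to a continuum of parameters $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$. For a polyhedral penalty, let $H\ge0$ be such that

$$J\text{ has at most }e^H(2p)^j\text{ cells of dimension }j,\quad\text{for every }j.\tag{2.2}$$

The Lasso has $H=0$. For $\delta\in(0,1)$, put

$$\ell=\log\frac{np}{\delta}+\log\Big(1+\frac{\beta_0^T\Sigma\beta_0}{\sigma^2}\Big)+\log\log\frac{e\lambda_+}{\lambda_-}.$$

The interval enters only through an iterated logarithm. Taking $\lambda_+/\lambda_-=e^{np}$, for example, does not change the order of $\ell$.

**Theorem 2.3.** *Let $J$ be polyhedral. With probability at least $1-\delta$, for all $\lambda\in\Lambda$ and all minimizers with $n-\mathrm{df}_\lambda\ge64\sqrt{H+n\ell}$,*

$$\left|\frac{\mathrm{GCV}(\lambda)}{R(\lambda)}-1\right|\le C\left\{\frac{H+n\ell}{(n-\mathrm{df}_\lambda)^2}\right\}^{1/3}.$$

Since (1.2) is undefined for a saturated fit, we fix a threshold $m_0$ and let $\hat\lambda$ be any minimizer of GCV over

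$$\Lambda_0=\{\lambda\in\Lambda:\ n-\mathrm{df}_\lambda\ge m_0\}.$$

If $m_0^2$ dominates $H+n\ell$, Theorem 2.3 gives $R(\hat\lambda)\le\{1+o(1)\}\inf_{\Lambda_0}R$. For the Lasso we can replace $R$ by the excess risk.

**Theorem 2.4.** *There is an absolute constant $C_1$ with the following property. Let $J$ be the Lasso penalty, $\gamma\in(0,1]$ and $m_0\ge C_1\gamma^{-3/2}\ell^2\sqrt n$. With probability at least $1-2\delta$,*

$$|\mathrm{GCV}(\lambda)-\sigma^2-L(\lambda)|\le\frac\gamma4L(\lambda)+\frac{C\sigma^2\ell^3}{\gamma^2n}\quad\text{for all }\lambda\in\Lambda_0.\tag{2.3}$$

*On this event, if $\Lambda_0$ is nonempty,*

$$L(\hat\lambda)\le(1+\gamma)\inf_{\lambda\in\Lambda_0}L(\lambda)+\frac{C\sigma^2\ell^3}{\gamma^2n}.\tag{2.4}$$

The benchmark in (2.4) is the best parameter for the realized sample, chosen with knowledge of $\beta_0$ and $\Sigma$. Suppose that $m_0=n/100$ and $\ell^4=o(n)$. Letting $\gamma$ tend slowly to zero shows that GCV is asymptotically efficient whenever the optimal excess risk dominates $\sigma^2\ell^3/n$. This covers sparse problems in which the excess risk vanishes as well as dense problems in which it does not.

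**Example.** Suppose that $\ell=o(n)$ and that $m_0$ is a fixed fraction of $n$. Table 1 lists what Theorem 2.3 then requires of four common penalties. The values of $H$ follow by counting sign patterns or, for the sorted $\ell_1$ norm, signed rankings with ties.

*Table 1. Conditions for uniform consistency of GCV along the path.*

| Penalty | Valid choice of $H$ | Further condition |
|---|---|---|
| Lasso | $0$ | none |
| Total variation on a chain | $0$ | none |
| $\lVert D\beta\rVert_1$, where $D$ has $q$ rows | $q\log3$ | $q=o(n^2)$ |
| Sorted $\ell_1$ norm | $p\log(2p+1)$ | $p\log p=o(n^2)$ |

## 3. A Penalty for Which GCV Fails

Theorem 2.1 does not involve $H$, so one might expect that the condition $H=o(n^2)$ could be removed from the uniform result. It cannot, even for independent predictors with $p<n$.

**Theorem 3.1.** *Let $n$ be even, $p=n/2$, $\Sigma=I$, $\beta_0=0$, $\varepsilon\sim N(0,I)$ and $\Lambda=[n,n^3]$. There are deterministic, coordinate-separable polyhedral penalties with $H\le Cn^2$ such that, with probability tending to one,*

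$$\inf_{\lambda\in\Lambda}L(\lambda)\le Cn^{-2}\qquad\text{and}\qquad L(\hat\lambda)\ge c$$

*for every minimizer $\hat\lambda$ of GCV over $\Lambda$.*

The penalty is an exponentially fine piecewise linear approximation of the ridge penalty. At a typical $\lambda$, a constant fraction of the coefficients lie between kinks and GCV is accurate. At exceptional values of $\lambda$, all of the coefficients lie on kinks at once. The degrees of freedom are then zero, and GCV reduces to the training error. Every fit in this example has $\mathrm{df}_\lambda\le n/2$, so the failure is unrelated to saturation.

## 4. Discussion

With Gaussian predictors, the accuracy of GCV at a fixed parameter follows from convexity and is controlled by the residual degrees of freedom. Minimizing it over a continuous path requires some control of the penalty. For polyhedral penalties the critical number of faces is $e^{n^2}$, up to the constant in the exponent, and the Lasso is well within the range where GCV succeeds.

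The analysis has several limits. It uses the Gaussian law of the rows and the independence of the noise in an essential way. Theorem 2.4 does not compare the selected fit with fits whose residual degrees of freedom are below $m_0$. The uniform results depend logarithmically on the signal-to-noise ratio, although Theorem 2.1 does not. Finally, we do not claim that the exponent $1/3$ in Theorem 2.3 or the power $\ell^3$ in Theorem 2.4 is optimal. Sharpening them and treating other loss functions are natural next steps.

## Appendix A: Technical Results

The density calculation below is an instance of the Kac–Rice method (Azaïs and Wschebor, 2009), which was applied to empirical risk minimization by Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). The function used in Lemma A.2 is a version of the auxiliary objective of Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015). We use it as a change of variables and do not invoke a comparison inequality. Varying a scale parameter to detect the dimension of a face is familiar from Steiner formulas (McCoy and Tropp, 2014).

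### A.1. Preliminaries

Let $f_\lambda(y)=X\hat\beta_\lambda$. Monotonicity of $\partial J$ gives

$$\|f_\lambda(y)-f_\lambda(y')\|^2\le\langle f_\lambda(y)-f_\lambda(y'),\,y-y'\rangle.$$

Hence $f_\lambda$ is single-valued and 1-Lipschitz, and its divergence lies in $[0,n]$.

Write $r_\lambda=y-f_\lambda(y)$. Comparison with $\beta=0$ gives $\|r_\lambda\|\le\|y\|$. The optimality conditions show that $\hat\beta_\lambda$ is also a minimizer at the parameter $\nu$ for the response $f_\lambda(y)+(\nu/\lambda)r_\lambda$. Therefore

$$\|r_\nu-r_\lambda\|\le|1-\nu/\lambda|\,\|y\|.\tag{A.1}$$

Put $G=X\Sigma^{-1/2}$, $v=\Sigma^{1/2}(\beta_0-\beta)$ and $g(v)=\lambda J(\beta)$. Then $G$ has independent standard normal entries, the residual is $r=\varepsilon+Gv$, and $L=\|v\|^2$. A point $v$ is a minimizer if and only if

$$\zeta:=-G^Tr\in\partial g(v).$$

Let $J$ be polyhedral, and let $F$ be a cell of $g$ with affine hull $A=v_0+S$, where $v_0\perp S$. The subdifferential is constant on $F$. All of its elements have the same projection $\zeta_S$ onto $S$, and $\zeta_S$ is proportional to $\lambda$. Let $B$ be the restriction of $G$ to $S$ and let $P$ project onto $GS$. A minimizer in $F$ satisfies $B^Tr=-\zeta_S$. This equation determines $Pr$, so

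$$r=(I-P)(\varepsilon+Gv_0)+\lambda d,\tag{A.2}$$

where $d$ depends only on $G$ and $F$. A Lipschitz map that agrees with an affine map on a set has the same derivative almost everywhere on that set. Thus the divergence is almost everywhere equal to $\operatorname{rank}P$, which is almost surely $\min(\dim F,n)$.

Three degenerate cases can be settled at once. The following statements hold almost surely.

1. If a minimizer lies in a cell of dimension greater than $n$, then $r=0$. Indeed, $B^T$ is injective and its range is a uniformly distributed proper subspace of $S$, so $B^Tr=-\zeta_S$ forces $\zeta_S=0$. This holds for all $\lambda$ simultaneously.
2. If $r=0$, then $a=m=0$. Indeed, when $\dim S<n$, the nonzero vector $\varepsilon+Gv_0$ is independent of $GS$ and does not belong to it.
3. For fixed $\lambda$, if $v=0$ is a minimizer, then $a=m=n$. Indeed, $B^T\varepsilon=-\zeta_S$ has probability zero when $\dim S\ge1$.

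Call a minimizer *regular* if $v\ne0$, $r\ne0$ and its cell has dimension at most $n$. For a triple $(v,\zeta,\rho)$ with $v\ne0$ and $\rho>0$, define

$$t=\|v\|,\qquad s=\sqrt{\sigma^2+t^2},\qquad\kappa=\frac\sigma s,\qquad a=\frac{\sqrt n\rho}{s},\qquad Q=n(1-\kappa^2),$$

$$x=\frac{\rho+\langle\zeta,v\rangle/\rho}{\sqrt n\,\sigma},\qquad\omega=\frac{1-x^2}{1-\kappa^2},\qquad T=\frac{\sqrt n\langle\zeta,v\rangle}{\rho s}+Q .$$

For a minimizer we take $\rho=\|r\|$. Then $a$ and $Q$ are as in Section 2, and $x$ is the cosine of the angle between $r$ and $\varepsilon$. The definitions give

$$T=n-a+n\kappa(x-\kappa),\qquad 2\kappa(x-\kappa)=(1-\kappa^2)(1-\omega)-(x-\kappa)^2.\tag{A.3}$$

For a cell of dimension $k\le n$, choose an orthonormal basis $e_1,\dots,e_k$ of $S$ with $e_2,\dots,e_k\perp v$. Put

$$\alpha=\frac{\langle e_1,v\rangle}{t},\qquad b_i=\frac{\langle e_i,\zeta\rangle}{\rho},\qquad \bar b^2=\sum_{i\ge2}b_i^2,$$

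$$h=1-\alpha^2+\alpha^2\kappa^2,\qquad h'=1-\alpha^2+\alpha^2\kappa^2\frac{n\omega}{n-1}.$$

If $k=0$, set $\alpha=b_1=\bar b=0$. Integration over a zero-dimensional space means evaluation. We write $\phi_p$ for the standard normal density on $\mathbb R^p$.

### A.2. A fixed regularization parameter

**Lemma A.1.** *Let $F$ have dimension $k\le n$ and put $m=n-k$. Let $v_F$ minimize $\frac12\|\varepsilon+Gv\|^2+\langle\zeta_S,v\rangle$ over $A$, and put $r_F=\varepsilon+Gv_F$. On $(A\setminus\{0\})\times(\zeta_S+S^\perp)\times(0,\infty)$, the triple $(v_F,-G^Tr_F,\|r_F\|)$ has density $\mathcal P\mathcal D$, where*

$$\mathcal P=\frac{2^{-(n-3)/2}}{\Gamma(\frac{n-1}2)\sqrt n\,\sigma}\Big(\frac\rho t\Big)^{n-1}(1-x^2)_+^{(n-3)/2}\,e^{-n\kappa^2\omega/2}\,\rho^{-p}\phi_p(\zeta/\rho),$$

$$\mathcal D=\frac{(n-1)!}{m!}\big\{h'(m+\bar b^2)+b_1^2\big\}.$$

*Proof.* First fix $v\ne0$ and let $r=\varepsilon+Gv$, $\zeta=-G^Tr$ and $\rho=\|r\|$. We show that $(\zeta,\rho)$ has density $\mathcal P$. Since $r\sim N(\varepsilon,t^2I)$, polar coordinates give $(\rho,x)$ the density

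$$\frac{2\pi^{(n-1)/2}}{\Gamma(\frac{n-1}2)(2\pi t^2)^{n/2}}\,\rho^{n-1}(1-x^2)_+^{(n-3)/2}\exp\Big\{-\frac{(\rho-\sqrt n\sigma x)^2+n\sigma^2(1-x^2)}{2t^2}\Big\}.$$

The coordinate of $\zeta$ along $v$ is $\zeta_v=\rho(\sqrt n\sigma x-\rho)/t$. Changing from $x$ to $\zeta_v$ multiplies the density by $t/(\rho\sqrt n\sigma)$. Given $r$, the other $p-1$ coordinates of $\zeta$ are independent $N(0,\rho^2)$ variables. Their density is

$$\sqrt{2\pi}\,\rho^{1-p}\phi_p(\zeta/\rho)\exp\{(\rho-\sqrt n\sigma x)^2/(2t^2)\}.$$

The product of the three factors is $\mathcal P$, because $\sigma^2(1-x^2)/t^2=\kappa^2\omega$.

Next we show that $E\{\det(B^TB)\mid r,\zeta\}=\mathcal D$. In an orthonormal basis of $\mathbb R^n$ that begins with $r/\rho$, the first row of $B$ is $-b^T$. Let $B_0$ consist of the other $n-1$ rows. Given $(r,\zeta)$, the block of $G$ from $v^\perp$ to $r^\perp$ is still standard Gaussian. The projection of $Gv$ onto $r^\perp$ is fixed, with squared length $n\sigma^2(1-x^2)$.

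It follows that the columns of $B_0$ are conditionally independent, that all but the first are standard Gaussian, and that the first has expected squared length

$$\alpha^2n\kappa^2\omega+(1-\alpha^2)(n-1)=(n-1)h'.$$

Now

$$\det(B^TB)=\det(B_0^TB_0)+b^T\operatorname{adj}(B_0^TB_0)\,b .$$

The off-diagonal entries of the adjugate have mean zero, as is seen by changing the sign of a standard Gaussian column. A Gram determinant is the product of the squared distances from each column to the span of the preceding ones. Hence:

- $\det(B_0^TB_0)$ has mean $h'm(n-1)!/m!$;
- the first diagonal entry of the adjugate has mean $(n-1)!/m!$;
- each other diagonal entry has mean $h'(n-1)!/m!$.

This gives $\mathcal D$. When $k=0$, both the determinant and $\mathcal D$ equal one.

Finally, for $\xi\in S$ let $(v^\xi,\zeta^\xi,\rho^\xi)$ be the triple in the lemma with $\xi$ in place of $\zeta_S$. For almost every $G$, the map $v\mapsto-B^T(\varepsilon+Gv)$ is an affine bijection from $A$ to $S$ with absolute Jacobian $\det(B^TB)$. For every nonnegative Borel function $\varphi$ that vanishes when $v=0$ or $\rho=0$, we obtain

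$$\int_SE\,\varphi(v^\xi,\zeta^\xi,\rho^\xi)\,d\xi=\int_A\int_{\mathbb R^p}\int_0^\infty\varphi\,\mathcal P\mathcal D\;d\rho\,d\zeta\,dv .$$

Take $\varphi$ to be the product of two factors. One is a continuous function of $v$, $\rho$ and the $S^\perp$-component of $\zeta$, with compact support in $\{v\ne0,\rho>0\}$. The other is an approximate identity at $\zeta_S$ in the $S$-component of $\zeta$.

The triple is continuous in $\xi$. The function $\mathcal P$ is continuous because $n\ge4$. The function $\mathcal D$ is continuous because it depends on the basis only through $\alpha^2$, $\|b\|^2$ and $(\alpha b_1)^2$. Passing to the limit proves the lemma. ∎

The next lemma lets us sum these densities over all cells.

**Lemma A.2.** *For $\theta>0$, define $\Phi(v,\zeta,\rho)=(z,w)\in\mathbb R^p\times\mathbb R$ by*

$$z=\frac\zeta\rho+\frac{\theta\sqrt n\,v}{s},\qquad w=\theta\sqrt n\,s-\langle z,v\rangle-\rho=\sqrt n\,\sigma(\theta\kappa-x).$$

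*The map $\Phi$ is injective on $\{\zeta\in\partial g(v),\ \rho>0\}$. On $A\times(\zeta_S+S^\perp)\times(0,\infty)$, its absolute Jacobian is*

$$\mathcal J=\rho^{-p}(\theta a)^{k-1}\big\{h(\theta a+\bar b^2)+b_1^2\big\}.$$

*Proof.* Given $(z,w)$, consider the strictly convex function

$$\psi(v)=\theta\sqrt{n(\sigma^2+\|v\|^2)}-\langle z,v\rangle-w.$$

Any preimage satisfies $\rho=\psi(v)>0$ and $\zeta=-\psi(v)\nabla\psi(v)$. Thus $v$ minimizes the convex function $\frac12\psi_+^2+g$. This function is strictly convex near $v$, so $v$ is its only minimizer. Then $\rho$ and $\zeta$ are determined as well.

For the Jacobian, note that for $dv\in S$,

$$dw+\langle v,dz\rangle=-\langle b,dv\rangle-d\rho,\qquad dz_S=W\,dv-\frac b\rho\,d\rho,$$

where $W=(\theta a/\rho)\operatorname{diag}(h,1,\dots,1)$. After this row operation, the $S^\perp$-component of $\zeta$ occurs only in the $S^\perp$-component of $z$, with coefficient $1/\rho$. Therefore

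$$\mathcal J=\rho^{-(p-k)}\det(W)\,\big(1+b^TW^{-1}b/\rho\big),$$

which is the stated expression. ∎

**Lemma A.3.** *For $\theta\ge1/2$, let*

$$\Xi_\theta=(1-\kappa^2)\,\theta^k\exp\Big\{\frac{(\sqrt a-\sqrt m)^2}2+\frac{n(\sqrt\omega-1)^2}4+\frac{n(x-\kappa)^2}2-(\theta-1)T-\frac{(\theta-1)^2Q}2\Big\}.$$

*The sum of $\Xi_\theta$ over the regular minimizers has expectation at most $Cn^{3/2}\theta^2$.*

*Proof.* We work on $|x|<1$, since $\mathcal P$ vanishes elsewhere. For real $j\ge0$, put $\pi_j(\mu)=\mu^je^{-\mu}/\Gamma(j+1)$. Expanding $\|z\|^2$ gives

$$\phi_p(\zeta/\rho)=\phi_p(z)\exp\{T-Q/2+(\theta-1)T+(\theta-1)^2Q/2\}.$$

By (A.3),

$$T-Q/2-n\kappa^2\omega/2=n-a-n\omega/2-n(x-\kappa)^2/2 .$$

Also,

$$(\rho/t)^{n-1}(1-x^2)^{(n-3)/2}=(a/\sqrt n)^{n-1}\,\omega^{(n-3)/2}/(1-\kappa^2).$$

Substituting these three identities yields

$$\frac{\mathcal P\mathcal D}{\mathcal J}=\frac{\phi_p(z)}{\sqrt n\sigma}\cdot\frac{(n-1)!\,e^n}{n^{n-2}}\cdot\frac{\theta^{1-k}e^{(\theta-1)T+(\theta-1)^2Q/2}}{1-\kappa^2}\cdot\pi_m(a)\,\pi_{\frac{n-3}2}\Big(\frac{n\omega}2\Big)\,e^{-n(x-\kappa)^2/2}\,\Upsilon,\tag{A.4}$$

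where

$$\Upsilon=\frac{h'(m+\bar b^2)+b_1^2}{h(\theta a+\bar b^2)+b_1^2}\le2\max\Big(1,\frac ma\Big)\max\Big(1,\frac{n\omega}{n-1}\Big).$$

By Stirling's formula, the second factor in (A.4) is at most $en^{3/2}$. The two maxima at most shift an index, since

$$\frac ma\,\pi_m(a)=\pi_{m-1}(a)\quad(m\ge1),\qquad \frac{n\omega}{n-1}\,\pi_{\frac{n-3}2}\Big(\frac{n\omega}2\Big)=\pi_{\frac{n-1}2}\Big(\frac{n\omega}2\Big).$$

The inequalities $\Gamma(j+1)\ge(j/e)^j$ and $\log(\mu/j)\le2(\sqrt{\mu/j}-1)$ give

$$\pi_j(\mu)\le e^{-(\sqrt\mu-\sqrt j)^2}\le e^{1-(\sqrt\mu-\sqrt{j'})^2/2}\qquad\text{whenever }|\sqrt j-\sqrt{j'}|\le1.$$

Apply this with $j'=m$ and with $j'=n/2$ to obtain

$$\Xi_\theta\,\mathcal P\mathcal D\le Cn^{3/2}\theta\,\frac{\phi_p(z)}{\sqrt n\sigma}\,\mathcal J .$$

Almost surely, a regular minimizer in $F$ equals $v_F$. By Lemma A.1, the expectation in question is therefore the sum over cells of the integral of $\Xi_\theta\mathcal P\mathcal D$ over

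$$\{v\in F\setminus\{0\},\ \zeta\in\partial g(v),\ \rho>0,\ |x|<1\}.$$

By Lemma A.2, $\Phi$ maps these sets injectively onto disjoint sets, and on their images $-1\le w/(\sqrt n\sigma)\le1+\theta$. Changing variables bounds the sum by $Cn^{3/2}\theta(2+\theta)$. ∎

**Proof of Lemma 2.2.** It suffices to obtain failure probability $Ce^{-u}$, since $u>1$ can then be replaced by a constant multiple. The degenerate cases have $a=m$, so consider a regular minimizer.

*Case 1: $1-\kappa^2\ge e^{-16u}$.* Apply Lemma A.3 and Markov's inequality with $\theta=1$ and with $\theta=1\pm2^{-j}$ for $1\le j\le n$. With probability at least $1-Ce^{-u}$, each of these $\Xi_\theta$ is at most $n^{5/2}e^u\le e^{4u}$.

The choice $\theta=1$ gives

$$(\sqrt a-\sqrt m)^2+n(\sqrt\omega-1)^2+n(x-\kappa)^2\le80u.$$

Hence $|a-m|\le C(\sqrt{um}+u)$. By (A.3), it also follows that

$$|n\kappa(x-\kappa)|\le C(1-\kappa^2)(\sqrt{nu}+u)+Cu\le C(\sqrt{uQ}+u).$$

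For $\theta=1\pm\tau$ with $\tau=2^{-j}$, we have $\log\theta\ge\pm\tau-\tau^2$. These choices therefore give

$$\tau|k-T|\le\tau^2(k+Q)+20u.$$

Since $k+Q\le2n$, one of the available values of $\tau$ is within a factor of two of $\min\{1/2,\sqrt{u/(k+Q)}\}$. Thus $|k-T|\le C\{\sqrt{u(k+Q)}+u\}$. The identity $m-a=T-k-n\kappa(x-\kappa)$ completes this case.

*Case 2: $1-\kappa^2<e^{-16u}$.* Markov's inequality for the squared Frobenius norm gives $\|G\|\le e^u$ with probability at least $1-e^{-u}$. We work on this event. There is an integer $j\ge3u$ such that

$$e^{-4(j+1)}\le1-\kappa^2<e^{-4j}.$$

Since $|T|\le\|G\|\sqrt Q+Q$, the choice $\theta=e^j$ gives $\theta|T|\le1$ and $\theta^2Q\le1$. If $k\ge7$, then $\Xi_\theta\ge e^{3j-6}$. By Lemma A.3, the probability that this occurs for some $j\ge3u$ is at most

$$\sum_{j\ge3u}Cn^{3/2}e^{-j}\le Ce^{-u}.$$

Otherwise $k\le6$. Moreover,

$$|a-n|\le\sqrt n\,(\|G\|+\sqrt n)\,t/s\le1.$$

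Hence $|a-m|\le7$. ∎

**Proof of Theorem 2.1.** Part (a) follows from Lemma 2.2 on dividing by $m$.

For (b), let $J_j$ be the maximum of zero and of supporting affine functions of $J$ at the first $j$ points of a dense sequence. These penalties are polyhedral and converge to $J$ locally uniformly. Let $a_j$ and $m_j$ refer to a measurably chosen minimizer for $J_j$.

A finite convex function with a unique minimizer has bounded level sets. For the objective (1.1), boundedness of the level sets does not depend on $y$. Thus, for almost every $X$, the fitted-value maps for $J_j$ converge pointwise to that for $J$. By uniqueness, $a_j\to a$ almost surely.

The fitted-value maps are 1-Lipschitz, so their divergences are uniformly bounded and converge in the sense of distributions. They therefore converge against every integrable function of $y$. Since $y$ has a density given $X$,

$$E\{(m_j-m)1_{\mathcal E}\}\to0\tag{A.5}$$

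for every event $\mathcal E$ determined by $(X,y)$.

Put $\varphi_\pm(a)=(\sqrt a\pm C\sqrt u)_+^2$. For a suitable $C$, Lemma 2.2 gives $\varphi_-(a_j)\le m_j\le\varphi_+(a_j)$ with probability at least $1-e^{-u}$. Take $\mathcal E=\{m>\varphi_+(a)+2\}$. Outside an event of probability $e^{-u}+o(1)$, we have $m_j-m\le-1$ on $\mathcal E$. Since always $m_j-m\le n$, (A.5) implies

$$0\le-\Pr(\mathcal E)+(n+1)e^{-u}.$$

The same argument applies to $\{m<\varphi_-(a)-2\}$. Thus $|\sqrt a-\sqrt m|\le C\sqrt u$ with probability at least $1-2(n+1)e^{-u}$. Replacing $u$ by $3u$ gives (2.1). ∎

### A.3. The regularization path

Rotating $G$ and $\varepsilon$ together does not change the minimizers or their residual norms. Since the law of $G$ is rotation invariant, we may assume in this subsection that $\varepsilon$ is uniform on the sphere of radius $\sqrt n\sigma$ and independent of $G$.

We first show that fits with nearly equal residuals have nearly equal degrees of freedom, however many knots lie between them.

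**Lemma A.4.** *Let $u\ge2\ell$. With probability at least $1-16e^{-u}$, any two minimizers, at any parameter values, whose residuals satisfy $\|r-r'\|\le\sigma e^{-u}$ have*

$$|k-k'|\le D:=6+4(H+k\ell)/u .$$

*Proof.* Condition on $G$. Every residual has a representation (A.2), and all cells of dimension greater than $n$ share the representation $r=0$. There are thus at most $2e^H(2p)^k$ representations of rank $k$.

Fix two representations with $j=k-k'-2\ge1$. Choose a subspace $V$ of dimension $j$ in

$$\operatorname{range}(P)\cap\ker(P')\cap d^\perp\cap d'^\perp .$$

Whatever the two parameter values are, the projection of $r'-r$ onto $V$ equals that of $\varepsilon+Gv_0'$. So $\|r-r'\|\le\sigma e^{-u}$ forces the projection of $\varepsilon$ into a fixed ball of radius $\sigma e^{-u}$.

As $j\le n-2$, the density of this projection is at most

$$\frac{\Gamma(n/2)}{\Gamma\{(n-j)/2\}\,(\pi n\sigma^2)^{j/2}}\le(2\pi\sigma^2)^{-j/2}.$$

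The ball has volume at most $(2\sigma e^{-u})^j$, and hence probability at most $e^{-uj}$.

Sum this bound over the pairs for which $uj\ge u+2H+(k+k')\log(4p)$. The total is at most $16e^{-u}$. Outside that event,

$$|k-k'|\le3+\{2H+(k+k')\ell\}/u.$$

The result follows from $k+k'\le2k+|k-k'|$ and $u\ge2\ell$. ∎

**Lemma A.5.** *With probability at least $1-\delta$, the following holds for all $u\ge\ell$ and all $\lambda\in\Lambda$. Every minimizer with $m\ge12+8(H+k\ell)/u$ satisfies*

$$|a-m|\le C\Big\{\sqrt{u\min(m,k+Q)}+u+\frac{H+k\ell}u\Big\}.\tag{A.6}$$

*Proof.* It suffices to prove this for a fixed $u\ge2\ell$ with failure probability $Cne^{-u}$. We can then take a union bound over $u=j\ell$ for $j\ge j_0$, where $j_0$ is a large absolute constant, and round any other $u$ upward.

Besides the event of Lemma A.4, we use three further events.

(i) By Markov's inequality, $\|y\|\le\sigma e^u$ with probability at least $1-e^{-u}$.

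(ii) With probability at least $1-2ne^{-u}$, every cell of dimension $k'<n$ with $n-k'\ge(H+k'\ell)/u$ satisfies

$$\|Gv\|\ge e^{-2u}\|v\|\quad\text{for all }v\text{ in its direction space}.\tag{A.7}$$

To see this, note that the distance from a column of $B$ to the span of the others is a $\chi_{n-k'+1}$ variable. It is less than $e^{-u}$ with probability at most $e^{-u(n-k'+1)}$. By (2.2), the sum over all columns of all such cells is at most $2ne^{-u}$. The inverse squared distances add up to $\operatorname{tr}\{(B^TB)^{-1}\}$, which is then at most $ne^{2u}\le e^{4u}$.

(iii) Choose a deterministic geometric grid such that every $\lambda\in\Lambda$ has a grid point $\lambda'\in[\lambda,(1+e^{-5u})\lambda]$. At most $2e^{5u}\log(e\lambda_+/\lambda_-)\le e^{7u}$ points are needed. With probability at least $1-e^{-u}$, Lemma 2.2 holds at all of them with $8u$ in place of $u$.

On these events, consider a minimizer at $\lambda$ that satisfies the hypothesis, which reads $m\ge2D$. By (A.1), all residuals for $\nu\in[\lambda,\lambda']$ are within $\sigma e^{-4u}$ of $r_\lambda$. By Lemma A.4, every corresponding minimizer has $|k'-k|\le D$. Thus

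$$n-k'\ge D\ge(H+k'\ell)/u,$$

and its cell satisfies (A.7).

For a given $\nu$, each such cell contains at most one minimizer. The set of minimizers is then finite and convex, so it is a single point $v_\nu$. Uniqueness and convexity imply that $\nu\mapsto v_\nu$ is continuous. By (A.1) and (A.7), this map is Lipschitz with constant $\sigma e^{3u}/\lambda$ on the set of parameters belonging to any one cell. There are finitely many such sets, so it has the same Lipschitz constant on $[\lambda,\lambda']$. Therefore

$$\|v_\lambda-v_{\lambda'}\|\le\sigma e^{-2u}.$$

Let primes now denote quantities at $\lambda'$. Event (iii) gives $a'\le C(n+u)$, so

$$|a-a'|\le\frac{\sqrt n\,|\rho-\rho'|+a'|s-s'|}{s}\le C.$$

Since $t/s$ is a $(1/\sigma)$-Lipschitz function of $t$, we also have $|\sqrt Q-\sqrt{Q'}|\le1$. Consequently,

$$\min(m',k'+Q')\le2\min(m,k+Q)+D+2 .$$

Combining the bound at $\lambda'$ with $|m-m'|\le D$ and $\sqrt{uD}\le u+D$ proves (A.6). ∎

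**Proof of Theorem 2.3.** Put $\eta=\{(H+n\ell)/m^2\}^{1/3}\le1/16$ and $u=\eta^2m$. Since $\eta^3m\ge\ell$, we have $u\ge\ell$ and $m\ge16^3$. Also $(H+k\ell)/u\le\eta m$. Lemma A.5 therefore applies and gives $|a/m-1|\le C\eta$. The theorem follows from $\mathrm{GCV}/R=(a/m)^2$. ∎

**Proof of Theorem 2.4.** We may assume that $m_0\le n$, so that $\ell^4/n\le\gamma^3/C_1^2$. Work on the event of Lemma A.5 and let $\lambda\in\Lambda_0$.

If $m\ge n/2$, take $u=\ell^{2/3}(k+Q+\ell)^{1/3}$. Then $k\ell/u\le\ell^{1/3}n^{2/3}$, so Lemma A.5 applies when $C_1$ is large. It gives

$$|a-m|\le C\ell^{1/3}(k+Q+\ell)^{2/3}.\tag{A.8}$$

For every $m\ge m_0$, the proof of Theorem 2.3 gives

$$|a-m|\le CC_1^{-2/3}\,\gamma m/\ell.\tag{A.9}$$

Use (A.8) and Young's inequality when $m\ge n/2$, and use (A.9) and $m<k$ otherwise. In both cases,

$$|a-m|\le(k+Q)/4+C\ell .\tag{A.10}$$

We next bound $k$ in terms of $Q$. An $n\times j$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt j-\xi$, and a standard Gaussian vector in $\mathbb R^j$ has length at most $\sqrt j+\xi$. Each statement holds with probability at least $1-e^{-\xi^2/2}$ (Davidson and Szarek, 2001).

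A cell of dimension $k$ spans a linear space of dimension at most $k+1$. Put $\tau_k=3\sqrt{(k+1)\ell}$. A union bound over the cells shows that, with probability at least $1-\delta$, every $v$ in every cell satisfies

$$|\langle\varepsilon,Gv\rangle|\le\sqrt n\,\sigma\tau_k\|v\|,\qquad\|Gv\|\ge(\sqrt n-\tau_k)\|v\|.$$

On this event $\rho^2\ge ns^2-3\sqrt n\,\tau_kts$, that is, $(a/n)^2\ge1-3\tau_k\sqrt Q/n$. Hence $n-a\le3\tau_k\sqrt Q$. Together with (A.10), this gives

$$k\le(k+Q)/4+C\ell+9\sqrt{(k+1)\ell Q},$$

and therefore

$$k\le C\ell(1+Q).\tag{A.11}$$

If $m\ge n/2$, (A.8) and (A.11) give $|a/m-1|\le C\ell(1+Q)^{2/3}/n$. If $m<n/2$, then (A.11) gives $1/\ell\le C(1+Q)/n$, which we substitute into (A.9). For large $C_1$, both cases yield

$$\Big|\frac am-1\Big|\le\frac1n\Big(\frac{\gamma Q}{24}+\frac{C\ell^3}{\gamma^2}\Big).$$

By (A.9), the left side is at most one. Since $QR/n=L$,

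$$|\mathrm{GCV}-R|\le3R\,\Big|\frac am-1\Big|\le\frac\gamma8L+\frac{C\ell^3}{\gamma^2n}(\sigma^2+L).$$

The last coefficient of $L$ is at most $\gamma/8$ when $C_1$ is large, which proves (2.3). Applying (2.3) at $\hat\lambda$ and at any other point of $\Lambda_0$ gives (2.4), because $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$. ∎

## Appendix B: Construction of the Penalty in Theorem 3.1

We choose the penalty at random, independently of the data, and show that the conclusion holds with probability tending to one. Fubini's theorem then provides a deterministic choice.

**The penalty.** Put $N=4^n$ and $M=N^{16}$. For $1\le i\le p$, let $U_i$ be uniform on $[0,1]$ and $M_i$ uniform on $[M,M+\sqrt M]$, all independent. Let $\mathcal C_i$ consist of zero and of the points of $(\mathbb Z+U_i+\frac12)/M_i$ in $[-1,1]$. Define $J(\beta)=\sum_iq_i(\beta_i)$, where

$$q_i(t)=\max_{\xi\in\mathcal C_i}\,(\xi t-\xi^2/2)=\{t^2-\operatorname{dist}(t,\mathcal C_i)^2\}/2 .$$

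This penalty has at most $(CM)^p$ cells, so $H\le Cn^2$. If $M_it-U_i\in\mathbb Z$ and $1/M\le|t|\le0.7$, then $t$ is a kink of $q_i$ and

$$\partial q_i(t)=t+[-1,1]/(2M_i).\tag{B.1}$$

**The data.** Let $K=X^TX$, let $\lambda_j=n(1+j/N)$ for $1\le j\le N$, and consider the ridge estimates

$$b^j=(K+\lambda_jI)^{-1}X^Ty.$$

With probability tending to one, the eigenvalues of $K$ lie in $[n/20,3n]$ (Davidson and Szarek, 2001). The projections of $y$ onto the range of $X$ and onto its complement each have squared length $\{1/2+o_p(1)\}n$. In particular, $\|b^j\|\le\|y\|/(2\sqrt n)\le0.6$ for all $j$ with probability tending to one.

Given such an $X$, the coordinates of $b^j$ and of $b^j-b^{j'}$ for $j\ne j'$ are centered Gaussian variables. Their variances are at least $c/(nN^2)$. For the differences, this follows from the covariance matrix

$$(\lambda_j-\lambda_{j'})^2K(K+\lambda_jI)^{-2}(K+\lambda_{j'}I)^{-2}.$$

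The probability that any of these coordinates is smaller than $M^{-1/4}$ in absolute value is therefore at most $Cn^{3/2}N^3M^{-1/4}$, which tends to zero. From now on, fix data with all of these properties.

**A parameter with zero degrees of freedom.** Let $D=\operatorname{diag}(M_1,\dots,M_p)$ and

$$\mathcal B_j=(I+K/\lambda_j)^{-1}[-1/4,1/4]^p.$$

This set has volume at least $8^{-p}\ge3^{-n}$. It embeds in the torus $\mathbb R^p/\mathbb Z^p$. Indeed, if two of its points differ by $z\in\mathbb Z^p$, then

$$\|z\|^2\le z^T(I+K/\lambda_j)z\le\|z\|_1/2\le\|z\|^2/2,$$

so $z=0$.

Let $Z$ count the indices $j$ for which $Db^j-U\in\mathcal B_j+\mathbb Z^p$. Each $Db^j-U$ is uniform on the torus and independent of $D$, so $EZ\ge(4/3)^n$.

For $j\ne j'$, each coordinate of $D(b^j-b^{j'})$ is uniform on an interval of length at least $M^{1/4}$. The joint density of the two points on the torus is thus at most $(1+M^{-1/4})^p=1+o(1)$. It follows that

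$$EZ^2\le EZ+\{1+o(1)\}(EZ)^2,$$

and $\Pr(Z>0)\to1$.

Suppose that $\xi=Db^j-U-z\in\mathcal B_j$ with $z\in\mathbb Z^p$, and put $\beta=D^{-1}(z+U)$. Then $\|\beta-b^j\|\le\sqrt p/M$, so every $\beta_i$ is a kink to which (B.1) applies. Moreover,

$$D\Big\{\frac{X^T(y-X\beta)}{\lambda_j}-\beta\Big\}=D\Big(I+\frac K{\lambda_j}\Big)D^{-1}\xi=\Big(I+\frac K{\lambda_j}\Big)\xi+O\big(\sqrt{p/M}\big).$$

For large $n$, this vector belongs to $[-1/2,1/2]^p$. By (B.1), $\beta$ is the minimizer at $\lambda_j$, and $\mathrm{df}_{\lambda_j}=0$.

**The two risks.** At this parameter, GCV equals the training error, which differs from that of $b^j$ by $o(1)$. Since $\lambda_j\le2n$ and $K\succeq(n/20)I$,

$$\mathrm{GCV}(\lambda_j)\le\frac12+\frac12\Big(\frac{40}{41}\Big)^2+o(1)<0.98 .$$

GCV is never smaller than the training error, so $\|y-X\hat\beta_{\hat\lambda}\|\le0.99\sqrt n$. As $\|y\|=\{1+o(1)\}\sqrt n$ and $K\preceq3nI$, we obtain $L(\hat\lambda)=\|\hat\beta_{\hat\lambda}\|^2\ge c$.

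At $\lambda=n^3$, comparison with $\beta=0$ gives $J(\hat\beta_\lambda)\le n^{-2}$. Since $q_i(t)\ge\frac12\min(t^2,\frac14)-M^{-2}$, it follows that $L(n^3)\le Cn^{-2}$. ∎
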